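# Belief Function Irrelevance: Cascade Approximation in the Case of Many Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study belief functions on many variables with a common finite frame, assuming that every two disjoint groups of variables are irrelevant to each other (cognitively independent, in Shafer's terms). We define cascades, which are finite probability trees evaluated by iterated power means, and show that their products satisfy this assumption. We then prove an asymptotic converse. For fixed $n$ and fixed accuracy, each variable can be given a cascade so that, as the number of variables grows, all but a vanishing proportion of the $n$-tuples have a joint plausibility close to the product of their cascades. Neither symmetry nor preservation under Dempster's rule is required. For infinite sequences, the exchangeable and mutually irrelevant belief functions are exactly the limits of powers of cascades. These obey an ultrametric law, and no depth of cascade suffices for all frames.

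**Keywords.** Belief functions, Irrelevance, Cognitive Independence, Cascades, Exchangeability, Ultrametricity.

## 1 Introduction

An expert can often say that learning about some variables would not change his or her beliefs about the others. A reasoning system needs something else: a way to build the joint model from one piece of information per variable. In probability theory, the first statement yields the second through the product rule.

For belief functions the two come apart. Shafer [18] distinguished cognitive from evidential independence, and Ben Yaghlane, Smets and Mellouli [2] studied them under the names *irrelevance* and *non-interactivity*. They showed by an example that irrelevance does not imply non-interactivity. They recovered the implication by requiring that irrelevance survive combination with every other irrelevant belief function. Other products and independence concepts are examined in [5] and [8]. For repeated experiments, Epstein and Seo [6] characterized the mixtures of non-interactive products, and [4] treats a stronger form of exchangeability for lower previsions.

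These works leave open what irrelevance implies by itself. The purpose of this paper is to answer that question when the variables are numerous, share a finite frame, and are *mutually* irrelevant, meaning that any two disjoint groups are irrelevant. It turns out that irrelevance does force a decomposition. The piece of information attached to a variable is a probability tree with an exponent at each level, which we call a *cascade*. We obtain three results:

- **Decomposition.** Products of cascades are mutually irrelevant (theorem 1). Conversely, in every sufficiently large mutually irrelevant family, most tuples of a given size are close to the product of their cascades (theorem 2). No symmetry is assumed. The word "most" cannot be dropped.

- **Classification.** An infinite sequence is exchangeable and mutually irrelevant if and only if it is a limit of powers of cascades (theorem 3).

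- **Ultrametricity.** In such a sequence, a distance between events defined from the plausibilities alone is ultrametric. It shows that no bound on the depth is valid for all frames (theorem 4).

Iterated power means come from the theory of spin glasses [11], [16], [17]. The hierarchical description of diluted spin glasses was recently justified by OpenAI [12] and by Panchenko [14], [15]. In particular, [15] characterizes the limits of finite-depth hierarchical spin distributions by a family of identities, a statement parallel to theorem 3. From [12] we borrow the idea of imposing an auxiliary hierarchy with finely spaced exponents, perturbing it by marked functions, and reading off a hierarchy for each site. Those results concern random probability measures, and none of them is used below. The link with irrelevance is, to our knowledge, new. Our proof uses a fixed point argument and lemmas 6 to 9 in place of concentration estimates and replica expansions.

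Section 2 fixes the notation and section 3 recalls irrelevance. Cascades are introduced in section 4. The decomposition theorem is proved in section 5 and applied to infinite sequences in section 6. Section 7 concludes.

## 2 Belief Function Theory

### 2.1 Basic Definitions

**Definition 1** *A basic belief assignment (bba) on a finite set $\Theta$ is a probability distribution $m$ on the nonempty subsets of $\Theta$. The sets of positive mass are its focal elements. Its plausibility function is*
$$Pl(A)=\sum_{S\cap A\neq\emptyset}m(S).$$

The belief function is $Bel(A)=1-Pl(\overline A)$. The transferable belief model [19] also allows mass on $\emptyset$. When that mass is less than 1, normalization does not affect irrelevance ([2], theorem 6), so we consider normalized functions only.

Plausibility functions are subadditive, and they are closed under mixtures and pointwise limits. The next property is classical (see [3]).

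**Lemma 1** *If $Pl$ is a plausibility function and $0<\alpha\le1$, then so is $Pl^\alpha$.*

**Proof.** For $0\le z\le1$ we have $1-(1-z)^\alpha=\sum_{k\ge1}s_kz^k$, with $s_k\ge0$ and $\sum_ks_k=1$. Hence $Pl^\alpha=\sum_ks_k\,(1-(1-Pl)^k)$. The function $1-(1-Pl)^k$ is the plausibility of the union of $k$ focal elements drawn independently. □

### 2.2 Notations and Properties

**Variables.** All variables have the same finite frame $X$. For a set or tuple $I$ of variables, $m^I$ and $Pl^I$ denote the marginals on $X^I$.

**Iterated means.** Take a probability space with a chain of σ-fields $\mathcal G_0\subseteq\dots\subseteq\mathcal G_D$, and exponents $1=q_0\le q_1\le\dots\le q_D<\infty$. For a bounded $\mathcal G_D$-measurable $f\ge0$, put
$$\mathcal M_Df=f,\qquad \mathcal M_{r-1}f=\big(\mathbb E[(\mathcal M_rf)^{q_r}\mid\mathcal G_{r-1}]\big)^{1/q_r}.\tag{1}$$

The following properties are obtained level by level from the inequalities of Minkowski, Hölder and Jensen.

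**P1.** $\mathcal M_r$ is monotone, positively homogeneous and subadditive. Moreover $\mathcal M_r1=1$ and $\mathcal M_r\sqrt{fg}\le\sqrt{\mathcal M_rf\,\mathcal M_rg}$.

**P2.** Consecutive steps with equal exponents can be merged. If $\mathcal M'$ has exponents $q'_r\in[q_r,\lambda q_r]$ and $f$ is an indicator, then $\mathcal M_0f\le\mathcal M'_0f\le(\mathcal M_0f)^{1/\lambda}$. Indeed, means increase with their exponents, and the exponents $\lambda q_r$ give $(\mathcal M_0f^\lambda)^{1/\lambda}$.

**P3.** If $f,g$ are $\mathcal G_r$-measurable and $q\ge q_r$, then $\big(\mathcal M_0(f^q+g^q)^{1/q}\big)^q\ge(\mathcal M_0f)^q+(\mathcal M_0g)^q$. This is the reverse Minkowski inequality for the exponents $q_1/q,\dots,q_r/q$.

**Limits.** We use a standard way of taking limits of probability spaces (compare [9]).

**Lemma 2** *Let probability spaces be indexed by $\nu$, and fix an ultrafilter on the indices. There is a probability space which carries a random variable $\lim Y_\nu$ for every uniformly bounded family of random variables $(Y_\nu)$. The operation $\lim$ preserves weak inequalities, and it commutes with expectation and with continuous functions of finitely many variables. If $\mathcal G_\nu$ are sub-σ-fields and $\mathcal G$ is generated by the limits of the $\mathcal G_\nu$-measurable families, then*
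$$\mathbb E[\lim Y_\nu\mid\mathcal G]=\lim\mathbb E[Y_\nu\mid\mathcal G_\nu].$$

**Proof.** The joint laws of finitely many families live on a compact cube, so they converge weakly along the ultrafilter. The limits are consistent, and Kolmogorov's extension theorem gives the space. Continuous relations and weak inequalities define closed sets, so they pass to the limit.

The two sides of the last formula have the same integral against each limit of a $\mathcal G_\nu$-measurable family. These limits form an algebra generating $\mathcal G$, so the two sides agree. □

We call $\mathcal G$ the limit of the $\mathcal G_\nu$. Variables with values in $X$ are covered by viewing $X$ as a set of real numbers.

## 3 Irrelevance and Non-Interactivity

**Definition 2** ***Mutual irrelevance.*** *A family of variables is mutually irrelevant if, for all disjoint finite groups $I,J$ and all $A\subseteq X^I$, $B\subseteq X^J$,*
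$$Pl^{I\cup J}(A\times B)=Pl^I(A)\,Pl^J(B).\tag{2}$$

This is the irrelevance of [2], required of every two disjoint groups. The variables are *non-interactive* when the joint focal element is a product of independent focal elements, one for each variable. Non-interactivity implies (2).

We will use (2) in its conditioning form ([2], theorems 5 and 6).

**Lemma 3** *Let a finite mutually irrelevant family with bba $m$ be divided into groups $I$ and $J$. For $A\subseteq X^I$ and $S\subseteq X^{I\cup J}$, let $S_A$ be the projection of $S\cap(A\times X^J)$ on $X^J$. Then for every nonempty $T\subseteq X^J$,*
$$\sum_{S:\,S_A=T}m(S)=Pl^I(A)\,m^J(T).$$

**Proof.** Summing the two sides over the sets $T$ that meet $B$ gives the two sides of (2). By Möbius inversion, these sums determine the summands. □

**Example.** The following bba $m^*$ on $\{0,1\}^2$ is table 1 of [2]. It gives mass .15 to each point, .04 to each of the diagonals $\{00,11\}$ and $\{01,10\}$, .02 to each set of three points, and .24 to the whole frame. A row or column has plausibility .70 and a point has plausibility .49, so (2) holds. Each diagonal has plausibility .66. Some focal elements are not rectangles, so non-interactivity fails.

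## 4 Belief Function Cascades

**Definition 3** ***Cascade.*** *A cascade $\mathcal C$ of depth $D$ consists of a finite probability space, a chain $\mathcal G_0\subseteq\dots\subseteq\mathcal G_D$ with $\mathcal G_0$ trivial, exponents $1\le q_1\le\dots\le q_D<\infty$, and a $\mathcal G_D$-measurable random variable $\sigma$ with values in $X$.*

Thus a cascade is a probability tree whose leaves are labelled by elements of $X$.

**Definition 4** ***Product.*** *Let $\mathcal C_1,\dots,\mathcal C_n$ be cascades with the same exponents. Take the product of their probability spaces and, at each level, the product of their σ-fields. For $A\subseteq X^n$, put*
$$Pl_{\mathcal C_1,\dots,\mathcal C_n}(A)=\mathcal M_0\,1_A(\sigma_1,\dots,\sigma_n).$$
*When all the factors equal $\mathcal C$, this is the $n$-th power of $\mathcal C$.*

**Theorem 1** *A product of cascades is a plausibility function whose variables are mutually irrelevant.*

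**Proof.** We show by downward induction that $A\mapsto(\mathcal M_r1_A)^{q_r}$ is a plausibility function at every outcome. For $r=D$ it is a point mass. The step from $r$ to $r-1$ takes a mixture and raises it to the power $q_{r-1}/q_r$, so lemma 1 applies. The case $r=0$ is the first assertion.

If $f$ and $g$ depend on disjoint groups of factors, each conditional expectation in (1) factorizes. Hence
$$\mathcal M_r(fg)=\mathcal M_rf\;\mathcal M_rg,\tag{3}$$
which gives (2). □

**Remarks.**

- Depth one gives $(P_1\otimes\dots\otimes P_n)^{1/q}$. For $q=1$ this is stochastic independence. For $q>1$ the focal elements are in general not rectangles, so it is not even a mixture of non-interactive products.
- Let the first level draw a focal element, with exponent 1, and let the second draw a uniform point in it, with exponent $q$. As $q\to\infty$ we obtain the non-interactive product.
- Let $\mu_i$ be normalized possibility distributions, and take depth one with $P_i$ proportional to $\mu_i^q$. As $q\to\infty$ we obtain the possibilistic product $\max_{x\in A}\prod_i\mu_i(x_i)$.

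Products of cascades satisfy constraints that an isolated irrelevant pair need not satisfy.

**Lemma 4** *Let $A\subseteq X^2$ and $A_y=\{x:(x,y)\in A\}$. If $P'$ is the law of the label of $\mathcal C'$, then*
$$Pl_{\mathcal C,\mathcal C'}(A)\ge\sum_yP'(y)\,Pl_{\mathcal C}(A_y).$$

**Proof.** Let $f=1_A(\sigma,\sigma')$. Let $f_r$ be its iterated mean at level $r$ in $\mathcal C$ alone, with the outcome of $\mathcal C'$ held fixed. Let $\mathbb E'_r$ be conditional expectation at level $r$ in $\mathcal C'$. We claim that $(\mathcal M_rf)^{q_r}\ge\mathbb E'_rf_r^{q_r}$.

Equality holds for $r=D$. The claim at level $r$ gives $(\mathcal M_{r-1}f)^{q_r}\ge\mathbb E'_{r-1}f_{r-1}^{q_r}$, and Jensen's inequality lowers the exponent to $q_{r-1}$. The case $r=0$ is the lemma. □

For binary variables, lemma 4 implies that the plausibilities of the two diagonals add up to at least those of the two rows. For $m^*$ these sums are 1.32 and 1.40. So $m^*$ differs from every product of cascades by at least .02 on some event.

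## 5 The Structure of Mutual Irrelevance

We now prove the main result, that in a large family such behaviour is exceptional.

The idea is to choose a point in a random focal element, and to use a bounded number of variables to reweight that choice. By irrelevance, no reweighting can change the plausibilities of the other variables by much. A fixed point theorem provides a limit of reweightings which is stable under further reweighting. This stability forces the coordinates of the point to be independent at every level.

We first set up the reweightings (section 5.1). We then study the stable, or *multiplicative*, case (section 5.2) and reduce the general case to it (section 5.3).

### 5.1 Towers and Probes

Fix an integer $\bar p\ge2$. For a power of two $K\ge2$, put
$$L=(\bar p-1)K,\qquad p_j=1+j/K\quad(0\le j\le L),\qquad\theta_j=p_j/p_{j+1}.$$

**Definition 5** ***Tower.*** *A $K$-tower is a probability space with σ-fields $\mathcal F_0\subseteq\dots\subseteq\mathcal F_L$ and $\mathcal F_L$-measurable random variables $\sigma_1,\sigma_2,\dots$ with values in $X$.*

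The indices of the $\sigma_i$ are called *sites*. We write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_j]$ and $\mathbb E_{-1}=\mathbb E$.

**Definition 6** ***Probe.*** *A probe of level $L$ is a strictly positive function $g$ on $X^{\mathbb N}$ that depends on finitely many sites. Its value is $[g]=g(\sigma)$. A probe of level $j$, for $-1\le j<L$, is a nonempty finite unordered list $g$ of probes of level $j+1$, with repetitions allowed. Its value is*
$$[g]=\Big(\mathbb E_j\sum_{g'\in g}[g']^{p_{j+1}}\Big)^{1/p_{j+1}}.$$

So a probe is a finite tree with functions at its leaves. We use the following notations.

**N1.** At any level, $\mathbf 1$ is the probe whose only leaf is the constant 1. For $c>0$, the probe $cg$ is obtained by multiplying every leaf of $g$ by $c$.

**N2.** The product $gh$ of two probes of level $L$ is their pointwise product. At a lower level it is the list of all $g'h'$ with $g'\in g$ and $h'\in h$.

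**N3.** $\underline g$ and $\overline g$ are the values obtained when every leaf is replaced by its minimum or by its maximum. These numbers do not depend on the tower. We have $0<\underline g\le[g]\le\overline g$ and $[gh]\le\overline g\,\overline h$.

**N4.** For $j\ge0$ and a bounded $\mathcal F_j$-measurable $U\ge0$, put $Y_j(U)=1+U$, and $Y_k(U)=(\mathbb E_kY_{k+1}(U))^{\theta_k}$ for $0\le k<j$. Put also
$$\Gamma_k(U,U')=\frac1K\sum_{l=k}^{j-1}\mathbb E_k(\mathbb E_lU\;\mathbb E_lU').$$

**N5.** Let $g_1,\dots,g_e$ be probes of level $j\ge0$. Their *lift* to a level $k<j$ is the list $(\mathbf 1,g_1,\dots,g_e)$, enclosed in one-element lists until it has level $k$. With $U=\sum_i[g_i]^{p_j}$, its value is $Y_k(U)^{1/p_k}$ if $k\ge0$, and $\mathbb EY_0(U)$ if $k=-1$.

**Lemma 5** *If $0\le U\le a\le1$ and $0\le k\le j$, then*
$$Y_k(U)=1+\frac{p_k}{p_j}\mathbb E_kU-\frac{p_k}{2p_j^2}\Gamma_k(U,U)+O(a^3),\tag{4}$$
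*where the constant depends only on $\bar p$.*

**Proof.** We have $1\le Y_l\le1+a$ for all $l$. Put $Z_l=(Y_l-1)/p_l$. Since $1-\theta_l=1/(Kp_{l+1})$, Taylor's formula gives
$$Z_l=\mathbb E_lZ_{l+1}-\frac1{2K}(\mathbb E_lZ_{l+1})^2+O(a^3/K).$$
There are fewer than $\bar pK$ steps, so $Z_l=\mathbb E_lU/p_j+O(a^2)$ for all $l$. Substitute this in the quadratic term, apply $\mathbb E_k$, and sum over $k\le l<j$. □

### 5.2 The Multiplicative Case

A tower is *multiplicative* if $[gh]=[g][h]$ for all probes $g,h$ of level $-1$ that use disjoint sets of sites. This is an identity between numbers. The next lemma, a relative of the Ghirlanda–Guerra identities [7], shows that it nearly holds at the other levels, where the values are random.

**Lemma 6** *In a multiplicative $K$-tower, let $g,h$ be probes of level $j$ on disjoint sites, with $0\le j<L$. Put $x=[g]^{p_{j+1}}$, $y=[h]^{p_{j+1}}$ and $z=[gh]^{p_{j+1}}$. Then*
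$$\mathbb E(z-xy)^2\le\frac2K\,\mathbb E(xyz).$$

**Proof.** Put $G=[g]^{p_j}$, $H=[h]^{p_j}$ and $F=[gh]^{p_j}$. For $a>0$, lift $a^{1/p_j}g$ and $a^{1/p_j}h$ separately to level $-1$. Multiplicativity gives
$$\mathbb EY_0(aG+aH+a^2F)=\mathbb EY_0(aG)\;\mathbb EY_0(aH).$$
Comparing the coefficients of $a^2$ by (4), we get
$$\mathbb EF=B(G,H),\quad\text{where}\quad B(G,H)=\frac1{p_j}\big(\mathbb EG\,\mathbb EH+\mathbb E\Gamma_0(G,H)\big).\tag{5}$$
The form $B$ is bilinear and continuous on bounded variables, and it is nonnegative on nonnegative arguments.

Relation (5) holds for any two probes of level $j$ on disjoint sites. Apply it to the concatenation of the lists $\mathbf 1$ and $\alpha^{1/p_{j+1}}g$, and to the concatenation of $\mathbf 1$ and $\beta^{1/p_{j+1}}h$. With $\theta=\theta_j$, this gives for all $\alpha,\beta>0$
$$\mathbb E(1+\alpha x+\beta y+\alpha\beta z)^\theta=B\big((1+\alpha x)^\theta,(1+\beta y)^\theta\big).$$
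Both sides are convergent power series near the origin. The coefficients of $\alpha^2\beta^2$ give
$$\mathbb E\Big[\binom\theta2z^2+6\binom\theta3xyz+6\binom\theta4x^2y^2\Big]=\binom\theta2^2B(x^2,y^2).$$
Divide by $\binom\theta2<0$ and write $\theta=1-e$:
$$\mathbb E\Big[z^2-2(1+e)xyz+\tfrac{(1+e)(2+e)}2x^2y^2\Big]\le0.$$
The integrand is at least $(z-xy)^2-2e\,xyz$, and $e\le1/K$. □

**Lemma 7** *In a multiplicative $K$-tower, let $g,h$ be probes of level $j$ on disjoint sites, with $\overline g,\overline h\le c$. Put $G=[g]^{p_j}$ and $H=[h]^{p_j}$. For $0\le k<j\le L$,*
$$\|\mathbb E_k(GH)-\mathbb E_kG\,\mathbb E_kH\|_2=O(K^{-1/6}),$$
*where the constant depends only on $c$ and $\bar p$.*

**Proof.** We may assume that $K$ is large. Put $F=[gh]^{p_j}$ and $a=K^{-1/6}$. Lift $a^{1/p_j}g$ and $a^{1/p_j}h$ separately to level $k$. The values of the two lifts and of their product lie between 1 and a constant. The map $u\mapsto u^{\theta_k}$ is 1-Lipschitz on $[1,\infty)$, so lemma 6 gives
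$$\|Y_k(aG+aH+a^2F)-Y_k(aG)\,Y_k(aH)\|_2=O(K^{-1/2}).$$
By (4), the difference inside the norm equals
$$\frac{a^2p_k}{p_j^2}\big(p_j\mathbb E_kF-\Gamma_k(G,H)-p_k\mathbb E_kG\,\mathbb E_kH\big)+O(a^3).$$

Put $C_l=\mathbb E_lF-\mathbb E_lG\,\mathbb E_lH$. Since $p_j=p_k+(j-k)/K$, the expression in parentheses is
$$p_{k+1}C_k+\frac1K\sum_{l=k+1}^{j-1}\mathbb E_kC_l.$$
For every $k<j$, its $L^2$ norm is therefore at most a number $\beta=O(a+a^{-2}K^{-1/2})=O(K^{-1/6})$. Hence
$$\|C_k\|_2\le\beta+\frac1K\sum_{k<l<j}\|C_l\|_2.$$
Downward induction gives $\|C_k\|_2\le\beta(1+1/K)^{j-1-k}\le\beta\exp(\bar p)$.

It remains to replace $F$ by $GH$. They are equal if $j=L$. Otherwise, in the notation of lemma 6, $|F-GH|\le|z-xy|^{\theta_j}$ with $\theta_j\ge1/2$. So $\|F-GH\|_2=O(K^{-1/4})$. □

Now suppose that a multiplicative $K$-tower is given for each $K=2,4,8,\dots$, and take their limit along a free ultrafilter. In the rest of this subsection, $s,s',t,u$ denote dyadic numbers in $[1,\bar p]$.

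For large $K$, the number $t$ is the exponent $p_j$ of some level. Let $\mathcal H_t$ be the limit of the σ-fields at that level, and let $\mathbb E^t$ be conditional expectation given $\mathcal H_t$. For $s>1$, let $\mathcal H_{s-}$ be generated by the $\mathcal H_t$ with $t<s$, and define $\mathbb E^{s-}$ accordingly. By martingale convergence, $\mathbb E^tG\to\mathbb E^{s-}G$ in $L^2$ as $t\uparrow s$.

Let $I$ be a finite set of sites. A *generator* at $s$ is a variable $\lim_K[g_K]^s$, where $g_K$ is a probe on $I$ at the level with exponent $s$, and $\sup_K\overline{g_K}<\infty$. Let $\mathcal V_s(I)$ be the closed linear span of the generators in $L^2$. It contains the constants and increases with $I$. The space $\mathcal V_{\bar p}(I)$ contains every function of $(\sigma_i)_{i\in I}$.

**Lemma 8** *Let $t<s$.*

*(a) If $I\cap J=\emptyset$, $G\in\mathcal V_s(I)$ and $H\in\mathcal V_s(J)$, then $\mathbb E^t(GH)=\mathbb E^tG\,\mathbb E^tH$.*

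*(b) If $G\in\mathcal V_s(I)$, then $\mathbb E^tG\in\mathcal V_t(I)$.*

*(c) If $G,H\in\mathcal V_s(I)$ are bounded, then $\mathbb E^t(\mathbb E^{s-}G\;\mathbb E^{s-}H)\in\mathcal V_t(I)$.*

**Proof.** For generators, (a) follows from lemmas 7 and 2. It extends by bilinearity and continuity.

Let $G=\lim G_K$ be a finite sum of generators at $s$. Let $u<s$, and let $k$ be the level with exponent $u$. By N5, $\lim_KY_k(aG_K)$ is a generator at $u$ for every $a>0$. The error in (4) is uniform in $K$, so for small $a$ this generator equals
$$1+\frac{au}s\,\mathbb E^uG-\frac{a^2u}{2s^2}\,\Gamma^u+O(a^3),\qquad\Gamma^u=\lim_K\Gamma_k(G_K,G_K).$$
Subtract 1, divide by $a$ and let $a\to0$. This gives $\mathbb E^uG\in\mathcal V_u(I)$, and (b) follows by linearity and continuity. Subtracting the linear term as well and dividing by $a^2$ gives $\Gamma^u\in\mathcal V_u(I)$.

By Jensen's inequality, the summands of $\Gamma_k(G_K,G_K)$ increase with $l$. So for $u<s'<s$,
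$$(s-u)(\mathbb E^uG)^2\le\Gamma^u\le(s'-u)\,\mathbb E^u\big[(\mathbb E^{s'}G)^2\big]+O(s-s').$$
Letting $s'\uparrow s$ gives
$$(\mathbb E^uG)^2\le\frac{\Gamma^u}{s-u}\le\mathbb E^u\big[(\mathbb E^{s-}G)^2\big].$$
As $u\uparrow s$, both bounds tend to $(\mathbb E^{s-}G)^2$ in $L^2$. By (b), $\mathbb E^t\Gamma^u\in\mathcal V_t(I)$ for $t<u<s$. Hence $\mathbb E^t[(\mathbb E^{s-}G)^2]\in\mathcal V_t(I)$.

Polarization now gives (c) for two generators. The expression in (c) is $L^2$-continuous in one argument when the other is bounded. So (c) extends first to a generator $G$ and any $H\in\mathcal V_s(I)$, and then to a bounded $H$ and any $G\in\mathcal V_s(I)$. □

Property (c) lets us pass from absence of correlation to independence. We state this in the form needed later.

**Definition 7** ***Terms and splitting.*** *Fix $D$. A term of rank $D$ is a real function on $X$. A term of rank $r<D$ is a polynomial in finitely many symbols $\mathbb E[\tau\mid\mathcal G_r]$, where each $\tau$ is a term of rank $r+1$. Given a chain $(\mathcal G_r)$ and a $\mathcal G_D$-measurable variable $\sigma$, a term $\tau$ defines a random variable $\tau(\sigma)$. The chain splits $\sigma_1,\dots,\sigma_n$ if*
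$$\mathbb E\Big[\prod_i\tau_i(\sigma_i)\,\Big|\,\mathcal G_r\Big]=\prod_i\mathbb E[\tau_i(\sigma_i)\mid\mathcal G_r]\tag{6}$$
*for all $r<D$ and all terms $\tau_1,\dots,\tau_n$ of rank $r+1$.*

Each term is bounded by a constant that does not depend on the chain. In a cascade $\mathcal C$, a term of rank 0 gives a number $\tau(\mathcal C)$. The chain of a product of cascades splits their labels, and there $\tau(\sigma_i)=\tau(\mathcal C_i)$.

**Lemma 9** *Let $1<q_1<\dots<q_{D-1}=\bar p$ be dyadic. In the above limit of multiplicative towers, the chain*
$$\mathcal G_0=\mathcal H_1,\qquad\mathcal G_r=\mathcal H_{q_r-}\quad(1\le r<D),\qquad\mathcal G_D=\mathcal H_{\bar p}$$
*splits $\sigma_1,\dots,\sigma_n$ for every $n$.*

**Proof.** For $s>1$, let $\mathcal A_s(I)$ be the space of bounded $\mathcal H_{s-}$-measurable variables $G$ such that $\mathbb E^tG\in\mathcal V_t(I)$ for all $t<s$. It contains the constants and increases with $I$. We establish three facts.

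1. $\mathcal A_s(I)$ is an algebra. Let $G,H\in\mathcal A_s(I)$ and $t<u<s$. Lemma 8(c), applied to $\mathbb E^uG$ and $\mathbb E^uH$, gives $\mathbb E^t(\mathbb E^{u-}G\,\mathbb E^{u-}H)\in\mathcal V_t(I)$. As $u\uparrow s$, this tends to $\mathbb E^t(GH)$ in $L^2$.

2. Let $G\in\mathcal A_s(I)$ and $H\in\mathcal A_s(J)$, with $I\cap J=\emptyset$. Then $\mathbb E^t(GH)=\mathbb E^tG\,\mathbb E^tH$ for $t<s$. To see this, apply lemma 8(a) to $\mathbb E^uG$ and $\mathbb E^uH$ and let $u\uparrow s$. For $t>1$, the identity with $\mathbb E^{t-}$ follows by a further limit.

3. If $G\in\mathcal A_s(I)$ and $1<t<s$, then $\mathbb E^{t-}G\in\mathcal A_t(I)$, by the definition. If $G$ is a function of $(\sigma_i)_{i\in I}$, then $\mathbb E^{\bar p-}G\in\mathcal A_{\bar p}(I)$, by lemma 8(b).

By facts 1 and 3 and downward induction, $\tau(\sigma_i)\in\mathcal A_{q_r}(\{i\})$ for every term $\tau$ of rank $r$ with $1\le r<D$. For $r\le D-2$, we obtain (6) from facts 1 and 2 by removing one factor at a time. For $r=D-1$, use lemma 8(a) with $s=\bar p$ and let $t\uparrow\bar p$. □

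**Lemma 10** *Fix exponents $q_1,\dots,q_D$, a set $A\subseteq X^n$ and $\eta>0$. There are finitely many terms $\tau_{e,i}$ of rank 0 such that*
$$\Pi_A=\sum_e\prod_{i=1}^n\tau_{e,i}(\sigma_i)$$
*satisfies $|\mathcal M_01_A(\sigma_1,\dots,\sigma_n)-\Pi_A|\le\eta$ for every chain that splits $\sigma_1,\dots,\sigma_n$.*

**Proof.** We show by downward induction that $\mathcal M_r1_A$ can be approximated to any accuracy, uniformly over the splitting chains, by such sums formed with terms of rank $r$. For $r=D$ it is such a sum.

The sums of a given rank form an algebra, and $\mathcal M_r1_A$ takes values in $[0,1]$. By the Weierstrass theorem, approximability is therefore preserved under continuous functions, in particular under powers and roots. By (6), conditional expectation given $\mathcal G_{r-1}$ turns a sum of rank $r$ into a sum of rank $r-1$, and it does not increase a uniform error. These are the only operations in (1). □

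### 5.3 The General Case

Let $m$ be the bba of $N$ mutually irrelevant variables. We attach to it a finite $K$-tower $\mathcal B_N$ as follows.

- Draw a uniform permutation $\pi$ of the variables. It generates $\mathcal F_0$.
- Independently, draw a focal element $S$ with probability $m(S)|S|^{p_1/\bar p}/Z$, where $Z$ is the normalizing constant. The pair $(\pi,S)$ generates $\mathcal F_1=\dots=\mathcal F_{L-1}$.
- Draw a uniform point $x\in S$. The triple $(\pi,S,x)$ generates $\mathcal F_L$.

We put $\sigma_i=x_{\pi(i)}$ for $i\le N$, and take $\sigma_i$ constant for $i>N$.

Let $h$ be a probe of level $-1$ on the sites $1,\dots,b$. A *branch* of $h$ is a sequence $h=h_{-1},h_0,\dots,h_L$ in which each probe is an entry of the preceding one. Repeated entries count as different. The *reweighted tower* $\mathcal B_N^h$ has as outcomes the pairs formed by an outcome $\omega$ of $\mathcal B_N$ and a branch, with probability
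$$P(\omega)\prod_{j=0}^L\Big(\frac{[h_j](\omega)}{[h_{j-1}](\omega)}\Big)^{p_j}.\tag{7}$$
Its σ-field of level $j$ is generated by $\mathcal F_j$ and $h_0,\dots,h_j$, and its site $i$ carries $\sigma_{b+i}$. This is the usual change of measure for iterated means, as in [12].

We write $h*g$ for the product of $h$ with the copy of $g$ shifted by $b$ sites. In the next lemma, brackets denote values in $\mathcal B_N$.

**Lemma 11** *Let $N>b+n$, $\mathbf v=(\pi(b+1),\dots,\pi(b+n))$ and $c=|X|^{n/\bar p}$.*

*(a) A probe $g$ of level $-1$ has the value $[h*g]/[h]$ in $\mathcal B_N^h$.*

*(b) For $A\subseteq X^n$, let $u_A$ be the iterated mean at level 0 of $1_A(x_{\mathbf v})$ in $\mathcal B_N^h$, with exponents $p_1,\dots,p_L$. Then at every outcome*
$$c^{-1}Pl^{\mathbf v}(A)^{1/p_1}\le u_A\le c\,Pl^{\mathbf v}(A)^{1/p_1}.\tag{8}$$

*(c) Let $\rho=(\pi(1),\dots,\pi(b),h_0)$. In $\mathcal B_N^h$, given $\rho$, the rest of $\pi$ is uniform and independent of $(S,x,h_1,\dots,h_L)$.*

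**Proof.** By definition 6,
$$\mathbb E_{j-1}\sum_{h_j\in h_{j-1}}\big([h_j]/[h_{j-1}]\big)^{p_j}=1.$$
So (7) is a probability, and conditional expectation from level $j$ to level $j-1$ in $\mathcal B^h_N$ is this weighted average. By downward induction, a probe $g$ of level $j$ has in $\mathcal B^h_N$ the value $[h_j\tilde g]/[h_j]$, where $\tilde g$ is its shifted copy. This proves (a).

The same computation applies when leaves may vanish. It gives $u_A=[1_Ah_0]/[h_0]$, where $1_Ah_0$ is obtained by multiplying every leaf of $h_0$ by $1_A(x_{\mathbf v})$.

Fix $\pi$, so that the leaves become functions of $x$. For leaves, and for probes of level $0\le j<L$, define respectively
$$\kappa_g(S)=\Big(\sum_{x\in S}g(x)^{\bar p}\Big)^{1/\bar p},\qquad\kappa_g(S)=\Big(\sum_{g'\in g}\kappa_{g'}(S)^{p_{j+1}}\Big)^{1/p_{j+1}}.$$
At levels $1,\dots,L-1$ we have $[g]=|S|^{-1/\bar p}\kappa_g(S)$. At level 0 we therefore have
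$$[g]^{p_1}=Z^{-1}\sum_Sm(S)\,\kappa_g(S)^{p_1}.$$

Let $J$ be the set of variables outside $\mathbf v$. The leaves of $h_0$ depend only on $J$. So the same formulas define $\kappa_{h_0}(T)$ for $T\subseteq X^J$, with $\kappa_{h_0}(\emptyset)=0$. Each point of $S_A$ has between 1 and $|X|^n$ preimages in $S\cap(A\times X^J)$. Hence
$$\kappa_{h_0}(S_A)\le\kappa_{1_Ah_0}(S)\le c\,\kappa_{h_0}(S_A).$$
Put $W=Z^{-1}\sum_Tm^J(T)\kappa_{h_0}(T)^{p_1}>0$. Lemma 3 gives
$$Pl^{\mathbf v}(A)\,W\le[1_Ah_0]^{p_1}\le c^{p_1}Pl^{\mathbf v}(A)\,W.$$
Dividing by the same relation for $A=X^n$ gives (8).

Finally, (c) holds because the density in (7) depends on $\pi$ only through $\pi(1),\dots,\pi(b)$. □

The constant in (8) does not depend on $h$. We are thus free to choose $h$, and we do so by an argument modelled on the classical one for a common eigenvector of commuting positive operators [10].

**Lemma 12** *Fix $K$. Suppose that towers $\mathcal B_N$ are given for infinitely many $N$, and fix a free ultrafilter on these $N$. There is an ultrafilter on the probes $h$ of level $-1$ such that the tower $\lim_h\lim_N\mathcal B_N^h$ is multiplicative.*

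**Proof.** For a probe $g$ of level $-1$, let $\Psi(g)$ be the limit of its values in $\mathcal B_N$. Since $\pi$ is uniform, $\Psi$ is invariant under renumbering of the sites. For any positive function $\Phi$ with this invariance, put
$$T_h\Phi(g)=\Phi(h*g)/\Phi(h).$$
Then $T_{h'}T_h=T_{h*h'}$. By lemma 11(a), $T_h\Psi$ gives the values in $\lim_N\mathcal B_N^h$. In particular $\underline g\le T_h\Psi(g)\le\overline g$.

The set of all $T_h\Psi$ is convex. Indeed, since $p_0=1$, the concatenation $h''$ of $\alpha h$ and $\beta h'$ satisfies
$$\Psi(h''*g)=\alpha\Psi(h*g)+\beta\Psi(h'*g).$$
The closure $\mathcal O$ of this set under pointwise convergence is thus compact and convex. Each $T_h$ maps $\mathcal O$ continuously into itself. By Zorn's lemma, $\mathcal O$ contains a minimal nonempty compact convex set $\mathcal O_0$ that is invariant under all the $T_h$.

Fix $h$. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. So $T_h$ fixes some $\Phi_*\in\mathcal O_0$. Put $\lambda=\Phi_*(h)$. The set
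$$\{\Phi\in\mathcal O_0:\ \Phi(h*g)=\lambda\Phi(g)\text{ for all }g\}$$
is nonempty, compact and convex. It is invariant under every $T_{h'}$, because $\Phi(h'*h*g)=\Phi(h*h'*g)$. Hence it equals $\mathcal O_0$. Taking $g=\mathbf 1$ shows that $\Phi(h)=\lambda$ on $\mathcal O_0$.

Thus every $\Phi\in\mathcal O_0$ satisfies $\Phi(h*g)=\Phi(h)\Phi(g)$ for all $h$ and $g$. Choose an ultrafilter along which $T_h\Psi$ converges to such a $\Phi$. By lemma 2, the values at level $-1$ in the limit tower are given by $\Phi$. □

We can now prove the decomposition theorem.

**Theorem 2** *Fix a finite frame $X$, an integer $n\ge1$ and $\varepsilon>0$. There is a finite list $\mathcal L$ of cascades with common exponents such that, for every $\delta>0$, there is an $N_0$ with the following property.*

*In any mutually irrelevant family of $N\ge N_0$ variables, each variable $v$ can be given a cascade $\mathcal C_v\in\mathcal L$ so that*
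$$\max_{A\subseteq X^n}\big|Pl^{(v_1,\dots,v_n)}(A)-Pl_{\mathcal C_{v_1},\dots,\mathcal C_{v_n}}(A)\big|\le\varepsilon\tag{9}$$
*for all but a proportion $\delta$ of the ordered $n$-tuples of distinct variables.*

**Proof.**

1. *The list.* Put $\eta=\varepsilon/5$. Choose the integer $\bar p$ large and $\gamma$ a small power of $1/2$, and put $c=|X|^{n/\bar p}$. We require that, for $w,u,u'\in[0,1]$ and $p\in[1,1+\gamma]$,
$$c^{-1}w^{1/p}\le u\le c\,w^{1/p}\ \text{ and }\ u\le u'\le u^{1/(1+2\gamma)}\quad\Longrightarrow\quad|u'-w|\le\eta.\tag{10}$$
This is possible because $w^\alpha\to w$ uniformly on $[0,1]$ as $\alpha\to1$.

   Put $D=1+(\bar p-1)/\gamma$, $q_r=1+r\gamma$ for $r<D$, and $q_D=\bar p$. For these exponents and each $A\subseteq X^n$, take $\Pi_A$ from lemma 10.

   On a product of cascades, $\Pi_A$ is a polynomial $\Pi_A(\mathcal C_1,\dots,\mathcal C_n)$ in finitely many bounded numbers $\tau(\mathcal C_i)$. A bounded subset of a Euclidean space is totally bounded. So there are a finite list $\mathcal L$, and a map $\mathcal C\mapsto\mathcal C^*\in\mathcal L$ defined on all cascades with these exponents, such that always
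$$|\Pi_A(\mathcal C_1,\dots,\mathcal C_n)-\Pi_A(\mathcal C_1^*,\dots,\mathcal C_n^*)|\le\eta.\tag{11}$$

2. *The limit.* Suppose that, for this list and some $\delta>0$, there are counterexamples for infinitely many $N$. Form their towers. For each $K$, take the multiplicative tower of lemma 12, and then take the limit in $K$ as in section 5.2.

   For any chain $\mathcal G_0\subseteq\dots\subseteq\mathcal G_D$, with the exponents $q_r$, put
$$\Xi=\sum_{A\subseteq X^n}\big(|\mathcal M_01_A(\sigma_1,\dots,\sigma_n)-\Pi_A|-\eta\big)_+.$$
This variable is built from $\sigma_1,\dots,\sigma_n$ by finitely many continuous functions and conditional expectations. By lemmas 9 and 10, it vanishes for the chain of lemma 9.

   In that chain, replace $\mathcal H_{q_r-}$ by $\mathcal H_{t_r}$, where $t_r$ is dyadic and $q_{r-1}<t_r<q_r$. As the $t_r$ increase to the $q_r$, martingale convergence and boundedness give $\Xi\to0$ in $L^2$. Fix the $t_r$ so that $\mathbb E\Xi<\eta\delta/2$, and put $t_0=1$, $t_D=\bar p$.

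3. *Return to a finite family.* Apply lemma 2 to the three successive limits. The inequality $\mathbb E\Xi<\eta\delta/2$ then holds in some tower $\mathcal B_N^h$ of a counterexample, for the chain formed by the levels with exponents $t_0,\dots,t_D$. Since $K$, $h$ and $N$ are chosen in this order, we may require $K\ge1/\gamma$, $N>b+n$ and $N\ge2nb/\delta$.

   By Markov's inequality, there is a value of $\rho$ given which $\Xi\le\eta$ with probability more than $1-\delta/2$. Fix this value. Consider the conditional law of $(S,x,h_1,\dots,h_L)$, with the selected levels and the exponents $q_r$. With the label $x_v$, it forms a cascade $\mathcal D_v$ for each variable $v$.

   By lemma 11(c), the tuple $\mathbf v$ is uniform among the ordered $n$-tuples that avoid $\pi(1),\dots,\pi(b)$. By the same lemma, $\Xi$ is a function of $\mathbf v$, and
$$\Pi_A=\Pi_A(\mathcal D_{v_1},\dots,\mathcal D_{v_n}).$$

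4. *The estimate.* The mean $\mathcal M_01_A$ of the selected chain is obtained from $u_A$ by raising each exponent $p_j\in(t_{r-1},t_r]$ to $q_r$ and merging steps. Here $p_j\le q_r\le p_j+2\gamma$. So P2 gives
$$u_A\le\mathcal M_01_A\le u_A^{1/(1+2\gamma)}.$$
By (8) and (10), $|Pl^{\mathbf v}(A)-\mathcal M_01_A|\le\eta$.

   If $\Xi\le\eta$, then $|\mathcal M_01_A-\Pi_A|\le2\eta$ for all $A$. Put $\mathcal C_v=\mathcal D_v^*$. Relation (11), and lemma 10 applied to the product of the $\mathcal C_{v_i}$, each add an error of at most $\eta$. So (9) holds for $\mathbf v$.

   The tuples that meet $\pi(1),\dots,\pi(b)$ form a proportion at most $nb/N\le\delta/2$. Altogether (9) fails for a proportion at most $\delta$. This contradicts the choice of the family. □

**Remarks.**

- Take $n=2$ and $\varepsilon=.01$. By section 4, a pair with bba $m^*$ cannot satisfy (9). So among $N$ mutually irrelevant binary variables, the proportion of pairs that behave like the example of [2] tends to 0, uniformly over the families.
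- One pair with bba $m^*$, together with $N-2$ vacuous variables, is a mutually irrelevant family. So the exceptional tuples cannot be removed from theorem 2.

## 6 Irrelevance in Infinite Sequences

A *belief sequence* is a family of plausibility functions $Pl_n$ on $X^n$, each of which is the marginal of the next. It is *exchangeable* if every $Pl_n$ is invariant under permutations of the variables. It is *spreadable* if the marginal on any variables $v_1<\dots<v_n$ equals $Pl_n$.

For belief functions, spreadability is strictly weaker than exchangeability. An example is the sequence whose only focal element in $\{0,1\}^n$ is the set of nondecreasing strings.

**Theorem 3** *For a belief sequence on a finite frame, the following assertions are equivalent:*

1. *It is mutually irrelevant and spreadable.*
2. *It is mutually irrelevant and exchangeable.*
3. *There are cascades $\mathcal C_1,\mathcal C_2,\dots$ such that, for every $n$, the $n$-th power of $\mathcal C_\nu$ converges to $Pl_n$ as $\nu\to\infty$.*

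**Proof.** Powers of a cascade are exchangeable and satisfy (2), and both properties pass to limits. So 3 implies 2. Clearly 2 implies 1.

Assume 1 and fix $\nu$. Apply theorem 2 to the first $N$ variables, with $n=\nu$, $\varepsilon=1/\nu$ and $\delta<1/(\nu!\,|\mathcal L|^\nu)$. Some cascade of $\mathcal L$ is given to at least $N/|\mathcal L|$ variables. For large $N$, the increasing $\nu$-tuples of these variables form a proportion greater than $\delta$ of all ordered tuples. So one of them satisfies (9).

By spreadability, the $\nu$-th power of this cascade is within $1/\nu$ of $Pl_\nu$. Call the cascade $\mathcal C_\nu$. By marginalization, its $n$-th power is within $1/\nu$ of $Pl_n$ for every $n\le\nu$. □

The levels of the cascades leave a trace in the plausibilities themselves. For events $A,B\subseteq X$ of positive plausibility, put
$$R_n(A,B)=\frac{Pl_{2n}\big((A^n\times B^n)\cup(B^n\times A^n)\big)}{Pl_1(A)^n\,Pl_1(B)^n}.$$
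Under mutual irrelevance, $1\le R_n\le2$. The next theorem is an analogue of Parisi ultrametricity [13].

**Theorem 4** *Let a belief sequence on a finite frame be exchangeable and mutually irrelevant.*

*(a) For all events $A,B,C$ of positive plausibility, the limit $d(A,B)=\lim_n\log_2R_n(A,B)$ exists, and*
$$d(A,C)\le\max\{d(A,B),d(B,C)\}.$$

*(b) If the cascades in theorem 3 can be chosen of depth at most $D$, then $d$ takes at most $D$ nonzero values.*

*(c) For every $D\ge1$, some such sequence on the frame $\{0,1\}^D$ is not a limit of powers of cascades of depth less than $D$.*

**Proof.** First consider the powers of a single cascade, and write $\|f\|=\mathcal M_0|f|$. Fix $q\ge1$, and let $r\ge0$ be the last level with $q_r\le q$. Put
$$f_A=\mathcal M_r1_A/Pl_1(A),\qquad\Delta=\|f_A-f_B\|,\qquad\lambda=\|\sqrt{f_Af_B}\|.$$
Then $\|f_A\|=\|f_B\|=1$. In the $2n$-th power, put $u=f_A^{\otimes n}\otimes f_B^{\otimes n}$ and $v=f_B^{\otimes n}\otimes f_A^{\otimes n}$.

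By the proof of theorem 1 and the choice of $r$, the set function $(\mathcal M_r1_{\cdot})^q$ is a plausibility function at every outcome. It is thus monotone and subadditive, which gives
$$\|\max(u,v)\|\le R_n\le2^{1/q}\|\max(u,v)\|.$$
Changing one factor at a time and using (3), we get $\|\max(u,v)\|\le1+\|u-v\|\le1+2n\Delta$.

For a lower bound, note that $u1_{u\ge v}$ and $v1_{v>u}$ have disjoint supports and add up to $\max(u,v)$. Each has norm at least $1-\|\sqrt{uv}\|=1-\lambda^{2n}$. With P3, we obtain
$$2^{1/q}(1-\lambda^{2n})\le R_n\le2^{1/q}(1+2n\Delta).\tag{12}$$

Next put $w=\frac12(\sqrt{f_A}-\sqrt{f_B})^2$. The sum $\sqrt{f_Af_B}+w=\frac12(f_A+f_B)$ has norm at most 1, so P3 gives $\lambda^q+\|w\|^q\le1$. Also $|f_A-f_B|\le2\sqrt{w(f_A+f_B)}$, so P1 gives $\Delta^2\le8\|w\|$. Hence
$$\lambda^q\le1-(\Delta^2/8)^q.\tag{13}$$

The bounds (12) and (13) do not depend on the depth. Apply them to the cascades $\mathcal C_\nu$ of theorem 3, and let $\Delta_q(A,B)$ be the limit of $\Delta$ along a fixed free ultrafilter. Each $\Delta_q$ satisfies the triangle inequality, and
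$$\Delta_q=0\ \Rightarrow\ \limsup_n\log_2R_n\le\frac1q,\qquad\Delta_q>0\ \Rightarrow\ \liminf_n\log_2R_n\ge\frac1q.\tag{14}$$

(a) By (14), no number $1/q$ lies strictly between the lower and upper limits. Both limits belong to $[0,1]$, so they are equal.

Suppose that $\max\{d(A,B),d(B,C)\}<1/q\le1$. Then $\Delta_q(A,B)=\Delta_q(B,C)=0$. Hence $\Delta_q(A,C)=0$ and $d(A,C)\le1/q$. This proves the inequality when the maximum is less than 1, and otherwise it is trivial.

(b) By adding trivial levels, we may assume that every $\mathcal C_\nu$ has depth $D$. Let $\beta_r$ be the limit of $1/q_r$ along the ultrafilter, for $1\le r\le D$. Suppose that $\beta=d(A,B)>0$ differs from all the $\beta_r$.

For $1/q$ near $\beta$, the level $r$ used above does not depend on $q$, and so neither does $\Delta_q(A,B)$. Taking $1/q<\beta$ in (14) shows that this constant is positive. If $\beta<1$, taking $1/q>\beta$ then contradicts (14). If $\beta=1$, the level used is $r=0$, where $f_A=f_B=1$, and this is again a contradiction.

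(c) Take the cascade that draws the $r$-th bit uniformly and independently at level $r$, with $q_1<\dots<q_D$. If the points $x$ and $y$ first differ at bit $r$, then $\Delta_q(\{x\},\{y\})=0$ exactly when $q<q_r$. By (14), $d(\{x\},\{y\})=1/q_r$. So $d$ takes $D$ nonzero values, and (b) applies. □

## 7 Conclusion

For two variables, irrelevance does not lead to non-interactivity without a further requirement such as that of [2]. For many mutually irrelevant variables on a finite frame, irrelevance alone gives a decomposition: most small tuples are close to products of cascades, one cascade for each variable. For infinite exchangeable sequences this becomes an exact characterization. Stochastic independence, non-interactivity and the possibilistic product are particular or limiting cases of the same construction.

The proof uses compactness and gives no explicit value of $N_0$. It also needs irrelevance between groups of variables, and makes no claim about families that are only pairwise irrelevant. Effective bounds, and the corresponding question for conditional irrelevance, are left open.
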